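\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,float}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\ft}{f_{thres}}
\newcommand{\cS}{\mathcal{S}}

\title{Escaping Saddle Points with CNC-SCSG:\\ A Short Proof by One Scalar Recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The CNC-SCSG method of Liang, Tong, Zhu and Bi inserts an occasional stochastic gradient descent (SGD) step into the stochastically controlled stochastic gradient (SCSG) method. Their main theorem states that, under the correlated negative curvature (CNC) condition, it reaches an $(\epsilon,\sqrt{\rho}\epsilon^{2/5})$-second-order stationary point in $O(\epsilon^{-2}\log(1/\epsilon))$ epochs, whatever the dimension. We give a short, self-contained proof with the same algorithm, stepsizes and explicit bound. Around a saddle point we follow one number, the expected distance to a hyperplane. The CNC condition makes it positive, and unbiasedness of the updates makes it grow until the objective decreases. Three lemmas and a count of snapshots suffice.
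\end{abstract}

\section{Introduction}

We consider minimizing an average of smooth, possibly nonconvex functions,
\begin{equation}\label{problem}
\min_{x\in\mathbb{R}^d} f(x):=\frac1n\sum_{i=1}^n f_i(x).
\end{equation}
Gradient methods find points with $\|\nabla f(x)\|\le\epsilon$, but this condition does not exclude saddle points. A stronger target is an $(\epsilon,\epsilon_h)$-second-order stationary point, defined by
\begin{equation}\label{sosp}
\|\nabla f(x)\|\le\epsilon \quad\text{and}\quad \nabla^2 f(x)\succeq-\epsilon_h I .
\end{equation}

Adding isotropic noise to the iterates achieves (\ref{sosp}) at a cost that depends on $d$ \citep{ge2015,jin2017}. \citet{daneshmand2018} removed this dependence by using an SGD step as the perturbation, assuming that stochastic gradients correlate with the direction of most negative curvature. \citet{liang2021} combined this perturbation with SCSG. Their main result, Theorem 6 of that paper, bounds the number of epochs that the resulting CNC-SCSG method needs to reach (\ref{sosp}).

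The only proof of that theorem known to us is the original one, which passes through nineteen lemmas. It writes the displacement from a saddle point as a sum of four vectors involving powers of $I-\eta\nabla^2f$, estimates the cross terms in its squared norm, and locates the crossing of an exponential lower bound with a linear upper bound. It also needs a separate estimate for epochs near second-order stationary points.

\textbf{Our contributions.} We prove the theorem from three short lemmas. The vector decomposition is replaced by the scalar inequality (\ref{recursion}), in which no matrix power, noise term or initial gradient appears. Epochs near second-order stationary points need no estimate. This also repairs a difficulty: the constraints on $g_{thres}$ in Table 1 of \citet{liang2021} force the stepsize constant to satisfy $\gamma\le\delta\epsilon^2(n/b)^{2/3}/(50l^2)$, although the theorem has $\gamma$ independent of $\epsilon$. Our proof imposes no such constraint. As a supplement, the same lemmas give a guarantee for a snapshot chosen uniformly at random.

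\section{Related works}

The proof draws on three lines of research.

\textbf{Perturbation methods.} Analyses with isotropic noise typically couple two trajectories whose starting points differ along one eigenvector \citep{jin2017,ge2019,li2019}. An SGD step need not produce such a pair. The closest works to ours are \citet{daneshmand2018} and \citet{liang2021}, which instead estimate the second moment of a single trajectory. We keep their plan of playing exponential growth against a bound on the distance travelled. We also use, in scalar form, their observation that the gradient at the saddle point contributes with a favorable sign. Bounding distance by the decrease in $f$ is the ``improve or localize'' principle of \citet{jin2018}.

\textbf{Stochastic variance reduction methods.} SCSG \citep{lei2017a,lei2017b} is a variant of SVRG \citep{johnson2013} with a geometrically distributed epoch length. Lemma \ref{lem:epoch} is a form of the identity in Lemma A.2 of \citet{lei2017b}. Lemma \ref{lem:descent} condenses their one-epoch analysis and includes a displacement bound of the kind used by \citet{liang2021}. The view of an epoch as one long gradient step appears in \citet{allenzhu2018}.

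\textbf{Stable manifold methods.} The distance to the stable manifold is the classical tool for showing that stochastic approximation avoids unstable equilibria \citep{pemantle1990,benaim1999}. Our hyperplane is a linear substitute for that manifold. Solving the unstable coordinate backward in time is the Lyapunov--Perron device; see \citet{qiu2026} for a recent use in asymptotic saddle avoidance. We use these ideas over a finite horizon and need no manifold theory.

\section{Preliminaries}

Norms are Euclidean or spectral, $[n]=\{1,\dots,n\}$, and $\nabla f_I$ is the average of $\nabla f_i$ over $i\in I$. The initial point is $x_0$, the infimum $f^*$ of $f$ is finite, and $\Delta=f(x_0)-f^*$. We take $\Delta>0$, since otherwise $x_0$ is a global minimizer. Given a stepsize $\eta$ and a mini-batch size $b$, we put
\[
h=\eta n/b .
\]

\begin{definition}[SCSG epoch]\label{def:epoch}
Starting from $w_0=y$, let
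\[
w_{t+1}=w_t-\eta g_t,\qquad g_t=\nabla f_{I_t}(w_t)-\nabla f_{I_t}(y)+\nabla f(y),
\]
where the $I_t\subset[n]$ are independent uniform mini-batches of size $b$. Independently draw $N$ with $P(N=t)=(1-p)p^t$ for $t\ge0$, where $p=n/(n+b)$. The epoch returns $y^+=w_N$. Its expected decrease is denoted by
\[
\Phi(y)=f(y)-E[f(y^+)].
\]
\end{definition}

We write $E_t$ for expectation given $I_0,\dots,I_{t-1}$, so that $E_t[g_t]=\nabla f(w_t)$.

\begin{definition}[Stuck region and CNC condition]
For $\theta>0$, let
\[
\cS(\theta)=\{x:\ \|\nabla f(x)\|\le\epsilon,\ \lambda_{min}(\nabla^2f(x))<-\theta\}.
\]
The CNC condition holds on $\cS(\theta)$ if every $x\in\cS(\theta)$ has a unit eigenvector $v$ for $\lambda_{min}(\nabla^2f(x))$ with $E[\langle v,\nabla f_i(x)\rangle^2]\ge\tau$, where $i$ is uniform on $[n]$.
\end{definition}

\begin{assumption}\label{as:smooth}
Each $f_i$ has an $L$-Lipschitz gradient and a $\rho$-Lipschitz Hessian, and $\|\nabla f_i\|\le l$ everywhere.
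\end{assumption}

\begin{assumption}\label{as:cnc}
The CNC condition holds on $\cS(\epsilon_h)$, where $\epsilon_h=\sqrt\rho\,\epsilon^{2/5}$.
\end{assumption}

Throughout, $0<\tau\le l^2$; the upper bound is automatic if the CNC inequality holds at any point. Since $\|g_t\|\le3l$ and $N$ has a geometric tail, all expectations below are finite.

\section{The CNC-SCSG algorithm}

Algorithm \ref{alg} restates the method of \citet{liang2021}. We write $K$ for their $\mathcal K_{thres}$, and we distinguish the snapshot $\tilde x^k$ from the point $z^k$ at which the epoch starts.

\begin{algorithm}[H]
\caption{CNC-SCSG}\label{alg}
\begin{algorithmic}[1]
\Require $x_0$, integers $K,b\ge1$, stepsizes $\eta$ and $r$, accuracy $\epsilon$, horizon $T$
\State $\tilde x^0=x_0$; $t_{noise}=0$
\For{$k=0,1,\dots,T$}
\State $z^k=\tilde x^k$
\If{$t_{noise}\ge K$ and $\|\nabla f(\tilde x^k)\|\le\epsilon$}
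\State draw $i$ uniformly from $[n]$; $z^k=\tilde x^k-r\nabla f_i(\tilde x^k)$; $t_{noise}=0$
\EndIf
\State $\tilde x^{k+1}=(z^k)^+$; $t_{noise}=t_{noise}+1$
\EndFor
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Convergence analysis.} Let $b\le n/8$ and $\eta L=\gamma(b/n)^{2/3}$, where $\gamma\in(0,1/3]$ is any constant for which
\[
C=b\left[\frac{(b-\eta^2L^2n/b-\eta n)(1-\eta L)}{1+2\eta}-\frac{L^3\eta^2n}{2b}\right]^{-1}
\]
is positive. Every sufficiently small $\gamma$ qualifies. Define
\[
C_2=\min\Big(\frac12,\frac{\eta}{CL}\Big),\qquad B=\frac{12l^4}{C_2\tau^2},
\]
and take any constants $C_0\ge1+\log B$ and $C_1\ge C_0\max(1,\rho^{-1/2})$. None of these quantities depends on $\epsilon$, $\delta$ or $d$. Following Table 1 of \citet{liang2021}, set
\begin{equation}\label{rK}
r=\frac{C_2\tau\epsilon_h^2}{12\rho l^3},\qquad
K=\Big\lceil\frac{C_0}{\eta\epsilon_h}\,\frac bn\,\log\frac1{\epsilon_h}\Big\rceil .
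\end{equation}

\begin{theorem}[Theorem 6 of \citealp{liang2021}]\label{thm:main}
Let Assumptions \ref{as:smooth} and \ref{as:cnc} hold, with $\epsilon_h\le1/e$ and the parameters above, and let $\delta\in(0,1)$. With probability at least $1-\delta$, one of the snapshots $\tilde x^1,\dots,\tilde x^T$ is an $(\epsilon,\sqrt\rho\epsilon^{2/5})$-second-order stationary point, where
\begin{equation}\label{T}
T=\Big\lceil\frac bn\,\frac{288\,CC_1l^4(f(x_0)-f^*)}{C_2\,\delta\,\eta^2\tau^2\epsilon^2}\,
\log\frac1{\sqrt\rho\,\epsilon^{2/5}}\Big\rceil .
\end{equation}
\end{theorem}

\begin{remark}
The side conditions are also used in the original proof, which takes $\gamma\le1/3$, $C>0$, $\tau\le l^2$ and $\epsilon_h\le0.1$. Some bound on $\epsilon_h$ is unavoidable, because the logarithm in (\ref{T}) vanishes at $\epsilon_h=1$.
\end{remark}

An epoch makes $n/b$ inner iterations and at most $4n$ component gradient evaluations in expectation. For fixed $n/b$, the expected total cost is therefore $O(n\epsilon^{-2}\log(1/\epsilon))$, which is Theorem 7 of \citet{liang2021}.

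The original argument aims to show that most snapshots are second-order stationary. This also holds if, as in that argument, $\gamma$ may depend on $\delta$. The following supplement is not needed for Theorem \ref{thm:main}.

\begin{theorem}\label{thm:random}
In the setting of Theorem \ref{thm:main}, suppose that the CNC condition holds on $\cS(\epsilon_h/2)$ and that $\eta\le\delta/(6+\sqrt\rho)$. Take $C_0=2(1+\log B)$ and $C_1\ge5C_0\max(1,\rho^{-1/2})$. Then a snapshot drawn uniformly from $\tilde x^1,\dots,\tilde x^T$ satisfies (\ref{sosp}) with probability at least $1-\delta$.
\end{theorem}

\section{Proof sketches}

This section states the three lemmas and explains how they fit together. Complete proofs are in Appendix \ref{app:proofs}. The lemmas hold under Assumption \ref{as:smooth} for all parameters obeying Table \ref{table}. Theorem \ref{thm:main} uses the curvature threshold $\theta=\epsilon_h$.

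\begin{table}[H]
\centering
\caption{Conditions under which the lemmas hold}\label{table}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|}
\hline
Parameter & Condition & Role\\
\hline
$b,\eta$ & $b\le n/8$, \ $\eta L=\gamma(b/n)^{2/3}$, \ $0<\gamma\le1/3$ & SCSG epoch\\
$\theta$ & $0<h\theta\le1$ & curvature threshold\\
$r$ & $0<r\le\tau\theta^2/(24\rho Ll^3)$ & SGD stepsize\\
$K$ & $K\ge1$, \ $h\theta K\ge\log\big(l\theta/(\rho r\tau)\big)$ & waiting time\\
$\ft$ & $\ft=r\tau\theta^2/(36\rho l)$ & net decrease per escape\\
\hline
\end{tabular}
\end{table}

Because $N$ is geometric, an inequality for one inner step carries over to the whole epoch. The stepsize $\eta$ becomes $h$, and the right side is evaluated at the endpoint.

\begin{lemma}\label{lem:epoch}
Let $\phi,\psi:\mathbb R^d\to\mathbb R$ grow at most quadratically. If $E_t[\phi(w_{t+1})]-\phi(w_t)\le\eta\,\psi(w_t)$ for all $t\ge0$, then $E[\phi(y^+)]-\phi(y)\le h\,E[\psi(y^+)]$.
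\end{lemma}

\noindent\textbf{Regime with large gradients.} Taking $\phi=\|\cdot-y\|^2$ and $\phi=f$ shows that the decrease in an epoch controls both its displacement and its final gradient.

\begin{lemma}\label{lem:descent}
For every $y$, we have $E\|y^+-y\|^2\le5h^2E\|\nabla f(y^+)\|^2\le6h\,\Phi(y)$. In particular, $\Phi\ge0$.
\end{lemma}

\noindent\textbf{Regime with large negative curvatures.} A \emph{window} from $x$ consists of an SGD step $y_0=x-r\nabla f_i(x)$ and the $K$ epochs $y_k=y_{k-1}^+$, $1\le k\le K$. The expected decrease over these epochs is
\[
F(x)=E[f(y_0)-f(y_K)]=E\sum_{k=0}^{K-1}\Phi(y_k).
\]
A third use of Lemma \ref{lem:epoch}, with $-\phi$ the distance to a hyperplane, bounds it from below.

\begin{lemma}\label{lem:escape}
If the CNC condition holds on $\cS(\theta)$, then $F(x)\ge2\ft$ for all $x\in\cS(\theta)$.
\end{lemma}

\noindent\textbf{Proof sketch of Theorem \ref{thm:main}.} Until (\ref{sosp}) is reached, every window starts in the stuck region. In expectation its SGD step costs at most $\ft$ and its epochs gain at least $2\ft$, so the expected number of windows is at most $\Delta/\ft$. After the first $K$ epochs, every stuck snapshot belongs to a window. Lemma \ref{lem:descent} limits the number of snapshots with a large gradient, and Markov's inequality finishes the proof.

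\section{Conclusion}

The convergence theorem for CNC-SCSG follows by applying one identity for geometric epochs to three functions: the squared displacement, the objective, and the distance to a hyperplane. Variance estimates enter only through the first two. The growth along negative curvature uses only unbiasedness and the Lipschitz Hessian, so the same recursion may be useful for other unbiased gradient estimators.

\appendix
\section{Detailed proofs}\label{app:proofs}

\subsection{One-epoch analysis}

\begin{proof}[Proof of Lemma \ref{lem:epoch}]
The length $N$ is independent of the sequence $(w_t)$, and $P(N>t)=\frac nbP(N=t)$. Hence
\[
E[\phi(w_N)]-\phi(y)=\sum_{t\ge0}P(N>t)\,E[\phi(w_{t+1})-\phi(w_t)]
\le h\sum_{t\ge0}P(N=t)\,E[\psi(w_t)]=h\,E[\psi(w_N)].
\]
The sums converge absolutely because $\|w_t-y\|\le3\eta lt$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:descent}]
The vector $g_t$ has conditional mean $\nabla f(w_t)$ and lies within distance $L\|w_t-y\|$ of the fixed vector $\nabla f(y)$. Thus
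\[
E_t\|g_t\|^2\le\|\nabla f(w_t)\|^2+L^2\|w_t-y\|^2.
\]
Expanding the square, and using $L$-smoothness, we also have
\begin{align*}
E_t\|w_{t+1}-y\|^2-\|w_t-y\|^2&=-2\eta\langle\nabla f(w_t),w_t-y\rangle+\eta^2E_t\|g_t\|^2,\\
E_t[f(w_{t+1})]-f(w_t)&\le-\eta\|\nabla f(w_t)\|^2+\tfrac12L\eta^2E_t\|g_t\|^2 .
\end{align*}
Put $D=E\|y^+-y\|^2$ and $G=E\|\nabla f(y^+)\|^2$. Lemma \ref{lem:epoch} and the Cauchy--Schwarz inequality give
\begin{equation}\label{two}
D\le2h\sqrt{GD}+h\eta(G+L^2D),\qquad
\Phi(y)\ge hG-\tfrac12h\eta L(G+L^2D).
\end{equation}
By Table \ref{table},
\[
\eta\le\tfrac h8,\qquad \eta L\le\tfrac1{12},\qquad
h\eta L^2=\gamma^2(b/n)^{1/3}\le\tfrac1{18},\qquad h^2\eta L^3=\gamma^3\le\tfrac1{27}.
\]
Since $2h\sqrt{GD}\le\frac12D+2h^2G$, the first inequality in (\ref{two}) yields $\frac49D\le\frac{17}8h^2G$, so $D\le5h^2G$. The second then yields $\Phi(y)\ge(1-\frac1{24}-\frac5{54})hG\ge\frac56hG$.
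\end{proof}

\subsection{Epochs around saddle points}

Two bounds hold for a window from any point $x$. First, by smoothness and the condition on $r$,
\begin{equation}\label{cost}
E[f(y_0)]-f(x)\le-r\|\nabla f(x)\|^2+c\le c,\qquad\text{where } c:=\tfrac12Ll^2r^2\le\ft .
\end{equation}
Second, by the Cauchy--Schwarz inequality and Lemma \ref{lem:descent}, including $\Phi\ge0$,
\begin{equation}\label{local}
E\|y_k-y_0\|^2\le k\sum_{j=1}^kE\|y_j-y_{j-1}\|^2\le6hkF(x),\qquad 1\le k\le K.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:escape}]
Write $F=F(x)$. Let $v$ be the eigenvector in the CNC condition and $-\lambda$ its eigenvalue, so that $\theta<\lambda\le L$. Define
\[
u(w)=\langle v,w-x\rangle-\frac{\langle v,\nabla f(x)\rangle}{\lambda},\qquad U_k=E|u(y_k)| .
\]
Thus $|u|$ is the distance to the hyperplane on which the quadratic model of $f$ at $x$ has zero slope along $v$.

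\emph{The SGD step moves off the hyperplane.} Let $Z=\langle v,\nabla f_i(x)\rangle$. Then $|Z|\le l$ and $-u(y_0)=rZ+E[Z]/\lambda$, so
\[
l\,U_0\ge E[-Z\,u(y_0)]=rE[Z^2]+E[Z]^2/\lambda\ge r\tau .
\]
Hence $U_0\ge a:=r\tau/l$.

\emph{The epochs amplify the distance.} Since the Hessian is $\rho$-Lipschitz,
\[
|\langle v,\nabla f(w)\rangle+\lambda u(w)|
=|\langle v,\nabla f(w)-\nabla f(x)-\nabla^2f(x)(w-x)\rangle|\le\tfrac\rho2\|w-x\|^2 .
\]
As $u$ is affine, Jensen's inequality gives, for every inner step,
\[
E_t|u(w_{t+1})|\ge|u(w_t)-\eta\langle v,\nabla f(w_t)\rangle|
\ge(1+\eta\theta)|u(w_t)|-\tfrac{\eta\rho}2\|w_t-x\|^2 .
\]
Apply Lemma \ref{lem:epoch}, conditionally on $y_{k-1}$, with $\phi=-|u|$ and $\psi=-\theta|u|+\frac\rho2\|\cdot-x\|^2$. With $q=1-h\theta\in[0,1)$, the result is
\begin{equation}\label{recursion}
\boxed{\,U_{k-1}\le q\,U_k+\tfrac{h\rho}{2}\,E\|y_k-x\|^2\,}
\end{equation}

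\emph{Unrolling the recursion.} By (\ref{local}) and $\|y_0-x\|\le rl$, we have $E\|y_k-x\|^2\le12hkF+2r^2l^2$. Since $u$ is $1$-Lipschitz, (\ref{local}) also gives $U_K\le U_0+\sqrt{6hKF}$. Iterate (\ref{recursion}), using $\sum_{k\ge1}q^{k-1}=(h\theta)^{-1}$ and $\sum_{k\ge1}kq^{k-1}=(h\theta)^{-2}$:
\begin{equation}\label{unrolled}
U_0\le q^KU_0+q^K\sqrt{6hKF}+X+\frac{\rho r^2l^2}{\theta},\qquad\text{where } X:=\frac{6\rho F}{\theta^2}.
\end{equation}
Put $s=h\theta K$. Table \ref{table}, together with $\theta\le L$, $\tau\le l^2$ and $se^{-s}\le1$, gives
\[
q^K\le e^{-s}\le\frac{\rho a}\theta\le\frac1{24},\qquad
q^{2K}\cdot6hKF\le se^{-2s}\,\frac\theta\rho\,X\le aX,\qquad
\frac{\rho r^2l^2}\theta\le\frac a{24}.
\]
Because $U_0\ge a$, inequality (\ref{unrolled}) implies $\frac{11}{12}a\le\sqrt{aX}+X\le\frac a4+2X$. So $X\ge a/3$, which means $F\ge a\theta^2/(18\rho)=2\ft$.
\end{proof}

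\subsection{Proof of convergence}\label{app:count}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We first show that, for any parameters obeying Table \ref{table} with $\theta=\epsilon_h$ and any integer $T\ge1$,
\begin{equation}\label{general}
P\big(\text{none of }\tilde x^1,\dots,\tilde x^T\text{ satisfies (\ref{sosp})}\big)
\le\frac\Delta T\Big(\frac3{h\epsilon^2}+\frac{2K}{\ft}\Big).
\end{equation}

Modify the algorithm so that it takes the SGD step only when $t_{noise}\ge K$, $\tilde x^k\in\cS(\theta)$ and $k\le T$, and run it for $k=0,\dots,T+K-1$. With the same random draws, the two versions agree until a snapshot with $k\ge1$ satisfies (\ref{sosp}) or the horizon $T$ is passed. The event in (\ref{general}) is therefore the same for both, and we work with the modified version.

Let $M$ be the number of SGD steps, and let $S=E\sum_{k=0}^{T+K-1}\Phi(z^k)$. An SGD step at epoch $j$ opens a window that occupies epochs $j,\dots,j+K-1$. Windows are disjoint, and $\Phi\ge0$. Conditioning on the past at the start of each window and applying Lemma \ref{lem:escape} gives the first inequality below. Telescoping $f$ and applying (\ref{cost}) gives the second:
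\begin{equation}\label{budget}
2\ft\,E[M]\le S\le\Delta+c\,E[M].
\end{equation}
Since $c\le\ft$, it follows that $E[M]\le\Delta/\ft$ and $S\le2\Delta$.

A snapshot $\tilde x^k$, $1\le k\le T$, that violates (\ref{sosp}) is of one of three kinds.
\begin{enumerate}
\item[(i)] $\|\nabla f(\tilde x^k)\|>\epsilon$. By Markov's inequality and Lemma \ref{lem:descent}, this has probability at most $6E[\Phi(z^{k-1})]/(5h\epsilon^2)$. The expected number of such snapshots is at most $6S/(5h\epsilon^2)$.
\item[(ii)] $\tilde x^k\in\cS(\theta)$ and $k<K$. Every $x\in\cS(\theta)$ satisfies $f(x)-f^*\ge\ft$, because a window from $x$ would have $f^*\le E[f(y_K)]\le f(x)+c-2\ft$. No SGD step has been taken yet, so $E[f(\tilde x^k)]-f^*\le\Delta$. By Markov's inequality, the expected number of such snapshots is at most $K\Delta/\ft$.
\item[(iii)] $\tilde x^k\in\cS(\theta)$ and $k\ge K$. Then epoch $k$ either opens a window or lies in an open one. There are at most $KM$ such snapshots.
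\end{enumerate}
The expected total is at most $3\Delta/(h\epsilon^2)+2K\Delta/\ft$. On the event in (\ref{general}) the total equals $T$, so Markov's inequality proves (\ref{general}).

It remains to substitute the parameters (\ref{rK}). Since $\eta L<1$, positivity of $C$ forces $\eta n<b$, and the bracket defining $C$ then lies in $(0,b)$. Consequently
\begin{equation}\label{constants}
h<1,\qquad \eta<\tfrac18,\qquad C>1,\qquad LC_2\le\eta,\qquad r\le\frac{\tau\epsilon_h^2}{96\rho Ll^3}.
\end{equation}
Let $\Lambda=\log(1/\epsilon_h)\ge1$, and note that $B\ge24$ and $r\tau/l=\epsilon_h^2/(\rho B)$. Then
\begin{equation}\label{Kbounds}
\log\frac{l\epsilon_h}{\rho r\tau}=\log B+\Lambda\le C_0\Lambda\le h\epsilon_hK\le2C_0\Lambda .
\end{equation}
So Table \ref{table} holds with $\theta=\epsilon_h$ and $\ft=\epsilon_h^4/(36\rho^2B)$. Using $\epsilon_h^5=\rho^{5/2}\epsilon^2$, we obtain
\[
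\frac3{h\epsilon^2}+\frac{2K}\ft\le\frac{3+144\,C_0\rho^{-1/2}B\Lambda}{h\epsilon^2}\le\frac{147\,C_1B\Lambda}{h\epsilon^2}.
\]
On the other hand, (\ref{T}) and $C/\eta>8$ give
\begin{equation}\label{Tlower}
T\ge\frac{24\,CC_1B\Lambda\Delta}{\delta\,\eta\,h\epsilon^2}\ge\frac{192\,C_1B\Lambda\Delta}{\delta\,h\epsilon^2}.
\end{equation}
Hence the right side of (\ref{general}) is at most $\delta$.
\end{proof}

\section{Proof for a randomly chosen snapshot}

\begin{proof}[Proof of Theorem \ref{thm:random}]
Take $\theta=\epsilon_h/2$. By (\ref{constants}), (\ref{Kbounds}) and the doubled value of $C_0$, Table \ref{table} holds, now with $\ft=\epsilon_h^4/(144\rho^2B)$. Run Algorithm \ref{alg} unmodified through epoch $T$, and continue without SGD steps through epoch $T+K-1$. Define $M$ and $S$ as in Appendix \ref{app:count}. Since $M\le T/K$, the telescoping bound in (\ref{budget}) gives $S\le\Delta+cT/K$. The estimates (i) and (ii) remain valid. Every other snapshot violating (\ref{sosp}) lies in $\cS(2\theta)$ and belongs to a window.

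We claim that, in a window opened at $x$, the expected number of the snapshots $x,y_1,\dots,y_{K-1}$ lying in $\cS(2\theta)$ is at most $KF(x)/(2\ft)$. If $x\in\cS(\theta)$, this follows from Lemma \ref{lem:escape}. Otherwise $\lambda_{min}(\nabla^2f(x))\ge-\theta$. In that case $y_k\in\cS(2\theta)$ implies $\|y_k-x\|\ge\theta/\rho$. It also implies $\theta\le L$, so that $rl\le\theta/(24\rho)$ and $\|y_k-y_0\|\ge\theta/(2\rho)$. By (\ref{local}) and Markov's inequality,
\[
P\big(y_k\in\cS(2\theta)\big)\le\frac{24\rho^2hKF(x)}{\theta^2}
=\frac{4hK\epsilon_h^2}{3B}\cdot\frac{F(x)}{2\ft}
\le\frac{16(1+\log B)}{3B}\,\epsilon_h\Lambda\cdot\frac{F(x)}{2\ft}\le\frac{F(x)}{2\ft},
\]
where we used (\ref{Kbounds}), $B\ge24$ and $\epsilon_h\Lambda\le1/e$. This proves the claim.

The windows are disjoint, so together they contain at most $KS/(2\ft)$ such snapshots in expectation. Adding (i) and (ii) and dividing by $T$, the failure probability is at most
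\[
\frac\Delta T\Big(\frac6{5h\epsilon^2}+\frac{3K}{2\ft}\Big)+\frac c{2\ft}+\frac{6c}{5hK\epsilon^2}.
\]
By (\ref{Kbounds}), the parenthesis is at most $(2+432\,C_0\rho^{-1/2}B\Lambda)/(h\epsilon^2)\le87\,C_1B\Lambda/(h\epsilon^2)$. The first term is thus at most $\delta/2$ by (\ref{Tlower}). Finally, $c=LC_2\epsilon_h^4/(24\rho^2B)$, $LC_2\le\eta$ and $hK\ge1/\epsilon_h$. The last two terms therefore sum to at most $3\eta+\eta\sqrt\rho/(20B)\le\delta/2$.
\end{proof}

\end{document}
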